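# Sample complexity of Empirical Risk Minimization for convex stochastic problems with a sharp minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been known for a quarter of a century that a convex stochastic program with a sharp minimum is solved exactly, with high probability, by minimizing a large enough sample average. The available sample sizes grow linearly with the dimension $d$, while the available lower bounds grow like $\log d$. We close this gap. Let $\kappa$ be the ratio between the Lipschitz constant of the losses and the sharpness modulus of their expectation. We prove that Empirical Risk Minimization returns the true minimizer, with probability $1-\delta$, from $\mathcal O(\kappa^2\log(d/\delta))$ samples, although uniform convergence may require $\Omega(d)$ samples. In any dimension, one proximal step on the empirical risk reduces an initial distance $R$ to $\epsilon$ using $\mathcal O(\kappa^2\log(R/(\epsilon\delta)))$ samples. A construction based on binary codes gives a matching lower bound for all estimators: when $d\ge\kappa^3$, the minimax sample complexity is $\Theta(\kappa^2\log(\min\{d,R/\epsilon\}/\delta))$.

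## 1. Introduction

We study the stochastic convex program

$$F^*=\min_{x\in X}\ \{F(x):=\mathbb E_z f(x,z)\}.\tag{1}$$

The set $X\subseteq\mathbb R^d$ is closed and convex, and each loss $f(\cdot,z)$ is convex and $G$-Lipschitz on $\mathbb R^d$. The distribution of $z$ is accessible only through independent samples $z_1,\dots,z_n$. Empirical Risk Minimization (ERM), also called Sample Average Approximation, minimizes $F_n:=\frac1n\sum_{i=1}^n f(\cdot,z_i)$ over $X$. We assume that (1) has a *sharp minimum* $x^*\in X$:

$$\text{SM}:\qquad F(x)-F^*\ge\sigma\|x-x^*\|\qquad\forall x\in X,$$

with condition number $\kappa:=G/\sigma\ge1$. This assumption concerns only the expectation. An individual loss may be flat in many directions and need not be minimized at $x^*$.

Sharp minima survive small perturbations of the objective [19], and the proximal point method reaches them in finitely many steps [11]. Shapiro and Homem-de-Mello [23] found the statistical counterpart: the empirical minimizer equals $x^*$ with probability tending to one exponentially fast. The required sample size was studied in [24] for piecewise linear programs. In general, a covering argument [22, Section 5.3] gives $\mathcal O(\kappa^2(d\log(2\kappa)+\log(1/\delta)))$, with no dependence on an accuracy parameter.

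Without growth assumptions, the dimension dependence of ERM is well understood. Shalev-Shwartz et al. [21] proved an $\Omega(\log d)$ lower bound, and Feldman [10] raised it to $\Omega(d)$. Burla and Livni [5] recently showed that, in linear dimension, even a unique empirical minimizer can overfit. Carmon, Livni and Yehudayoff [6] obtained the nearly optimal upper bound $\tilde{\mathcal O}(d/\epsilon+1/\epsilon^2)$ for excess risk $\epsilon$. Applied to the directional derivatives at $x^*$, their theorem improves the estimate for exact recovery to $\tilde{\mathcal O}(\kappa d+\kappa^2)$. The example of [21] satisfies SM, but the example of [10] does not. Under SM, the sample complexity of ERM was therefore located only between $\log d$ and $d$.

Other approaches remove the dimension and give up exactness; see [2] for a recent comparison of online and sample average methods. Stability bounds for regularized ERM [21, 16] reach distance $\epsilon$ from $\mathcal O(\kappa^2R^2/\epsilon^2)$ samples, where $R$ bounds the initial distance. Restarted stochastic subgradient methods converge linearly [26, 8]. The method of [26] uses $\mathcal O(\kappa^2\log(R/\epsilon)\log(\log(R/\epsilon)/\delta))$ samples.

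These methods evaluate one subgradient per sample, so lower bounds on the number of subgradients do not constrain an estimator that sees whole losses and reuses them. Lower bounds for such estimators on interpolation problems appear in [7], under a different growth assumption. In our normalization, the loss of [21], with each coordinate observed with probability $1/\kappa$, gives a lower bound that is only linear in $\kappa$.

To our knowledge, two questions have remained open. How many samples are needed to find a sharp minimum exactly, by ERM or by any other rule? And can reusing the samples improve on $\kappa^2\log(R/\epsilon)$ in high dimension?

**Contributions.** We answer both questions.

*Exactness of ERM.* We prove that $x^*$ is the unique empirical minimizer, with probability $1-\delta$, as soon as $n\ge C\kappa^2\log((2+d/\kappa)/\delta)$. This improves the dimension dependence of [22, 6] exponentially. For constant $\kappa$, we also show that the worst-case sharpness modulus of $F_n$ has order $\sigma\sqrt{n/d}$ when $\log d\lesssim n\le d$. Thus ERM is exact long before $F_n$ approximates $F$ uniformly.

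*One proximal step.* With a regularization weight independent of $n$, regularized ERM has error $\mathcal O(R\,e^{-cn/\kappa^2})$ in every dimension.

*Minimax complexity.* For $d\ge\kappa^3$, the optimal number of samples is

$$\Theta\Big(\kappa^2\log\frac{\min\{d,R/\epsilon\}}{\delta}\Big),$$

with absolute constants, including the case $\epsilon=0$. Our bounds also match for $d\le\kappa$. In the range $\kappa<d<\kappa^3$ they may differ by a factor $\mathcal O(\log\kappa)$, which we do not remove.

### 1.1. Notations and preliminaries

The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\mathbb B$. For a closed convex set $K$, we write $\pi_K$, $\operatorname{dist}_K$ and $\iota_K$ for its projection, distance and indicator functions. Its support function is $h_K(u)=\sup_{s\in K}\langle s,u\rangle$. Sums of sets are Minkowski sums. Losses are measurable and integrable in $z$. The letters $c,C$ denote positive absolute constants that may change between statements, while $c_0:=1/30000$ is fixed.

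For a closed proper convex function $\varphi$, let
$$\operatorname{prox}_\mu^\varphi(y)=\arg\min_x\ \varphi(x)+\tfrac1{2\mu}\|x-y\|^2 .$$
We use the following known facts.

**(F1)** The map $\operatorname{prox}^\varphi_\mu$ is nonexpansive, and $s\in\partial\varphi(x)$ if and only if $x=\operatorname{prox}^\varphi_\mu(x+\mu s)$. Moreover, $\operatorname{prox}_1^{h_K}(y)=y-\pi_K(y)$ [17, 20].

**(F2)** Let $\varphi(\cdot,z)$ be finite convex functions on $\mathbb R^d$, integrable in $z$. If $x$ minimizes $\mathbb E\varphi(\cdot,z)$ over $\mathbb R^d$, there is a measurable selection $g(z)\in\partial\varphi(x,z)$ with $\mathbb Eg(z)=0$ [3].

**(F3)** Independent centered random vectors with $\|b_i\|\le\beta$ satisfy $\mathbb P(\|\sum_{i=1}^m b_i\|\ge t)\le2e^{-t^2/(2m\beta^2)}$ [18].

**(F4)** Let $A$ be a $d\times M$ standard Gaussian matrix, let $\gamma$ be a standard Gaussian vector in $\mathbb R^M$, and let $T\subset\mathbb R^M$ be bounded. Then [15]
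$$\mathbb E\sup_{x\in T}\big|\|Ax\|-\sqrt d\,\|x\|\big|\le C\,\mathbb E\sup_{x\in T}|\langle\gamma,x\rangle| .$$

*Paper structure.* Section 2 describes how much of the sharpness of $F$ passes to the subdifferential of $F_n$. Section 3 applies this to ERM, and Section 4 to a single proximal step. Section 5 contains the lower bound and the comparison with earlier estimates. The proofs are collected in the Appendix.

## 2. Sharp growth and empirical subdifferentials

Condition SM says that $\partial(F+\iota_X)(x^*)$ contains $\sigma\mathbb B$. Its empirical analogue is the closed convex set

$$D_n:=\partial(F_n+\iota_X)(x^*).$$

ERM is exact whenever the origin is interior to $D_n$. Covering arguments establish this by showing that $D_n$ contains a ball of radius comparable to $\sigma$. We prove instead that each *fixed* point of such a ball is exponentially close to $D_n$.

We begin with sets that contain the origin.

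**Lemma 2.1.** *Let $K_1,\dots,K_m$ be i.i.d. random compact convex sets containing $0$, with radii $r_i=\max_{s\in K_i}\|s\|$. Assume that $\mathbb Er_i^2\le1$ and that, for some $a>0$,*
$$\mathbb Eh_{K_i}(u)\ge a\|u\|\qquad\forall u.$$
*Fix $v$ with $\|v\|\le am/8$. Then*

$$\operatorname{dist}_{K_1+\dots+K_m}(v)\le a^{-1}e^{-a^2m/8}$$

*except with probability at most $e^{-a^2m/32}$. If $r_i\le1$ almost surely, the exceptional probability is at most $e^{-am/16}$.*

*Proof.* See Appendix A. ∎

The proof runs the stochastic proximal point method on the support functions $h_{K_i}$, starting at $v$. Each step subtracts an element of $K_i$, so the last iterate is the residual of an approximation of $v$ by the sum. Linear convergence of this method for sharp problems with a common minimizer is due to Asi and Duchi [1]. We give a direct argument with the tail bounds needed here. Building an approximate dual certificate by correcting its residual with fresh samples is the golfing idea of Gross [13].

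The subdifferentials $\partial f(x^*,z_i)$ need not contain the origin. As in [6], we separate a centered linear term from each loss. The sum of these terms is much larger than the accuracy we need, and it depends on all the samples. We therefore split the sample in two and use each half to cancel the linear term of the other.

**Theorem 2.2.** *Let SM hold and $n\ge72\kappa^2$. There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le4e^{-c_0n/\kappa^2}$ such that every fixed $w$ with $\|w\|\le\sigma/50$ satisfies*

$$\mathbb P\Big(\mathcal A\cap\big\{\operatorname{dist}_{D_n}(w)>\sigma e^{-c_0n/\kappa^2}\big\}\Big)\le2e^{-c_0n/\kappa}.$$

*Proof.* See Appendix A. ∎

The event $\mathcal A$ does not depend on $w$, and none of the bounds depends on $d$.

## 3. Exactness of Empirical Risk Minimization

A convex set that comes within $1/(2\sqrt d)$ of all the vectors $\pm e_j$ contains a neighborhood of the origin. By Theorem 2.2, this relative accuracy costs only $\mathcal O(\kappa^2\log d)$ samples. Larger families of test vectors give larger neighborhoods.

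**Theorem 3.1.** *Let SM hold, let $k\in\{1,\dots,d\}$ and $\delta\in(0,1)$, and fix $w_0$ with $\|w_0\|\le\sigma/100$. If*

$$n\ge C\Big(\kappa k+\kappa^2\log\frac{2d}{k\delta}\Big),\tag{2}$$

*then $D_n\supseteq w_0+\frac{\sigma}{400}\sqrt{k/d}\;\mathbb B$ with probability at least $1-\delta$. For $w_0=0$, this inclusion gives*

$$F_n(x)-F_n(x^*)\ge\frac{\sigma}{400}\sqrt{\frac kd}\,\|x-x^*\|\qquad\forall x\in X.\tag{3}$$

*Proof.* See Appendix A. ∎

**Corollary 3.2.** *Let SM hold.*

*(i) If $n\ge C\kappa^2\log\frac{2+d/\kappa}{\delta}$, then $x^*$ is the unique minimizer of $F_n$ over $X$ with probability at least $1-\delta$.*

*(ii) Suppose only that $f(\cdot,z)$ is $G(z)$-Lipschitz with $\mathbb EG(z)^2\le G^2$. Then the same conclusion holds for $n\ge C\kappa^2(\log(2d)+1/\delta)$.*

*Proof.* See Appendix A. ∎

For losses of the form $\|A_z(x-x^*)\|$, a bound of order $\kappa^2\log(d/\delta)$ follows from the matrix Chernoff inequality [25]. Corollary 3.2 extends it to arbitrary convex losses, with no common minimizer. ERM needs no knowledge of $G$, $\sigma$ or an initial distance. By (3), any solver that drives the empirical optimality gap to zero converges to the population minimizer.

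The factor $\sqrt{k/d}$ in (3) cannot be avoided.

**Proposition 3.3.** *For all $n$ and $d$ there is an instance with $X=\mathbb R^d$, $G=1$ and $\sigma=1/5$ such that every sample of size $n$ satisfies*

$$\inf_{x\ne x^*}\frac{F_n(x)-F_n(x^*)}{\|x-x^*\|}\le C\sqrt{\frac nd}.$$

*Proof.* See Appendix B. ∎

Take $\kappa=5$ and $C\log(2d/\delta)\le n\le d$. Theorem 3.1, with $k$ proportional to $n$, then matches Proposition 3.3. In particular, a proof that preserves a fixed fraction of $\sigma$, as uniform convergence does, needs $\Omega(d)$ samples.

**Remark 1.** Uniqueness of the minimizer is essential. Consider the instance of [10] on $X=\mathbb B$. Let $W$ consist of $2^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$. For a uniformly random subset $V\subseteq W$, set
$$f(x,V)=\max\Big\{0,\ \max_{w\in V}\langle w,x\rangle-\tfrac12\Big\}.$$
If $t=\max_{w\in W}\langle w,x\rangle>1/2$, then $F(x)\ge(t-\frac12)/2$, and the optimal point $x/(2t)$ lies within $2t-1$ of $x$. The optimal set is therefore weakly sharp in the sense of [4], with modulus $1/4$. Yet for $n\le cd$, with high probability some $w\in W$ belongs to none of the sampled sets. This $w$ is an empirical minimizer with $F(w)\ge1/4$.

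## 4. One proximal step on the empirical risk

Let $x^0$ be a deterministic point with $\|x^0-x^*\|\le R$, and consider

$$\hat x:=\operatorname{prox}_\mu^{F_n+\iota_X}(x^0)=\arg\min_{x\in X}\ F_n(x)+\frac1{2\mu}\|x-x^0\|^2 .\tag{4}$$

With $F$ in place of $F_n$, a sufficiently long proximal step lands on $x^*$ [11]. This property survives sampling up to an exponentially small error.

**Theorem 4.1.** *Let SM hold, $\mu\ge100R/\sigma$ and $n\ge72\kappa^2$.*

*(i) With probability at least $1-6e^{-c_0n/\kappa^2}$,*
$$\|\hat x-x^*\|\le\mu\sigma\,e^{-c_0n/\kappa^2}.$$

*(ii) If $n\ge C\kappa^2\log\frac{2+d/\kappa}{\delta}$, then $\hat x=x^*$ with probability at least $1-\delta$.*

*Proof.* See Appendix A. ∎

Overestimating $R/\sigma$ by a factor $M$ costs only $\mathcal O(\kappa^2\log M)$ additional samples in (i), and nothing in (ii).

## 5. Minimax sample complexity

An estimator may be randomized. It knows $X,G,\sigma,x^0,R$, observes the entire functions $f(\cdot,z_1),\dots,f(\cdot,z_n)$, and has unlimited computing power. Let $N^*$ be the least $n$ for which some estimator is within distance $\epsilon$ of $x^*$, with probability at least $1-\delta$, on every instance with parameters $d,\kappa,R$. We allow $\epsilon=0$, with the convention $\log(R/0)=\infty$.

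**Theorem 5.1.** *Let $\kappa\ge2$, and suppose that*

$$d\ge2048\,\kappa^2e^{16n/\kappa^2},\qquad\epsilon\le\frac R{16}\,e^{-4n/\kappa^2}.\tag{5}$$

*For every estimator using $n$ samples, there is an instance satisfying SM on which its error exceeds $\epsilon$ with probability greater than $1/3$. All losses of this instance are nonnegative and vanish at $x^*$.*

*Proof.* See Appendix B. ∎

We use the loss of [21], which reveals each coordinate of $x^*$ with probability $p$. On a ball, its sharpness modulus is only $p$, because $x-x^*$ may be concentrated on one coordinate. We take $X$ to be the convex hull of a high-rate binary code, the polytope considered in linear programming decoding [9]. Every feasible direction at a codeword is then spread over many coordinates, and the modulus rises to order $\sqrt p$. The high rate leaves several codewords consistent with the sample. This produces the quadratic dependence on $\kappa$.

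**Corollary 5.2.** *Let $\kappa\ge2$, $0\le\epsilon\le R/2$ and $0<\delta\le1/8$. Then*

$$N^*\ge c\kappa^2\Big[\min\Big\{\log\Big(2+\frac d{\kappa^2}\Big),\log\frac R\epsilon\Big\}+\log\frac1\delta\Big],$$

$$N^*\le C\kappa^2\Big[\min\Big\{\log\Big(2+\frac d{\kappa}\Big),\log\frac R\epsilon\Big\}+\log\frac1\delta\Big].$$

*In particular, $N^*=\Theta\big(\kappa^2\log(\min\{d,R/\epsilon\}/\delta)\big)$ when $d\ge\kappa^3$. This order is attained by (4) with $\mu=100R/\sigma$, and also by ERM when $\epsilon=0$.*

*Proof.* See Appendix B. ∎

The restarted method of [26] is therefore nearly optimal in sample size when the dimension is large compared with $\kappa^2R/\epsilon$. At much finer accuracies, reusing the sample is strictly better, since the required sample size stops growing. Table 1 summarizes the comparison.

| Estimator | Accuracy | Number of samples |
|---|---|---|
| ERM [22] | exact | $\mathcal O(\kappa^2d\log\kappa)$ |
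| ERM, via [6] | exact | $\tilde{\mathcal O}(\kappa d+\kappa^2)$ |
| Regularized ERM [21] | $\epsilon$ | $\mathcal O(\kappa^2R^2/\epsilon^2)$ |
| Restarted subgradient method [26] | $\epsilon$ | $\mathcal O(\kappa^2\log(R/\epsilon)\log\log(R/\epsilon))$ |
| ERM (Corollary 3.2) | exact | $\mathcal O(\kappa^2\log d)$ |
| Regularized ERM (Theorem 4.1) | $\epsilon\ge0$ | $\mathcal O(\kappa^2\log\min\{d,R/\epsilon\})$ |
| Every estimator (Corollary 5.2) | $\epsilon\ge0$ | $\Omega(\kappa^2\log\min\{d,R/\epsilon\})$ |

*Table 1. Sample sizes under SM, for constant confidence and $d\ge\kappa^3$.*

## Appendix A. Upper bounds

**Proof of Lemma 2.1.** Set $y^0=v$ and

$$y^i=\operatorname{prox}_1^{h_{K_i}}(y^{i-1})=y^{i-1}-\pi_{K_i}(y^{i-1}),\qquad\rho_i=\|y^i\|.$$

Since $v-y^m\in K_1+\dots+K_m$, it suffices to bound $\rho_m$. Since $0\in K_i$, the sequence $\rho_i$ is nonincreasing.

Let $u_i=y^{i-1}/\rho_{i-1}$, or $u_i=e_1$ if $\rho_{i-1}=0$. Define

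$$\xi_i=h_{K_i}(u_i)\in[0,r_i],\qquad\zeta_i=\max\{0,\ \xi_i-ar_i^2/2\}.$$

*One step.* Suppose $\rho:=\rho_{i-1}>0$ and put $\eta=\min\{1,a\rho\}$. Choose $s\in K_i$ with $\langle s,u_i\rangle=\xi_i$. Then $\eta s\in K_i$, so

$$\rho_i^2\le\|y^{i-1}-\eta s\|^2\le\rho^2-2\eta\rho\xi_i+\eta^2r_i^2 .$$

Using $\rho_i\le(\rho^2+\rho_i^2)/(2\rho)$ and $\eta/\rho\le a$, we get $\rho_i\le\rho-\eta(\xi_i-ar_i^2/2)$. Together with $\rho_i\le\rho$, this gives

$$\rho_i\le\rho_{i-1}-\min\{1,a\rho_{i-1}\}\,\zeta_i .\tag{6}$$

*A potential.* For $\rho>0$ define

$$\Psi(\rho)=\begin{cases}\log(a\rho),&\rho\le1/a,\\ a\rho-1,&\rho>1/a.\end{cases}$$

This function is concave, with $\Psi'(\rho)=a/\min\{1,a\rho\}$, and it satisfies $\log(a\rho)\le\Psi(\rho)\le a\rho$.

If $\rho_m=0$, the required bound holds. Otherwise all $\rho_i$ are positive, and (6) with concavity yields $\Psi(\rho_i)\le\Psi(\rho_{i-1})-a\zeta_i$. Summing,

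$$\log(a\rho_m)\le\frac{a^2m}8-a\sum_{i=1}^m\zeta_i .$$

The required bound therefore holds whenever $\sum_i\zeta_i\ge am/4$.

*Probability.* Let $\mathbb E_i$ denote expectation given $K_1,\dots,K_{i-1}$. These sets determine $u_i$, so $\mathbb E_i\zeta_i\ge a/2$ and $\mathbb E_i\zeta_i^2\le1$. For $\lambda>0$,

$$\mathbb E_ie^{-\lambda\zeta_i}\le1-\lambda\mathbb E_i\zeta_i+\tfrac{\lambda^2}2\mathbb E_i\zeta_i^2 .$$

With $\lambda=a/4$, the right side is at most $e^{-3a^2/32}$. Iterated conditioning and Markov's inequality give

$$\mathbb P\Big(\sum_i\zeta_i<am/4\Big)\le e^{a^2m/16-3a^2m/32}=e^{-a^2m/32}.$$

If $r_i\le1$, then $\zeta_i^2\le\zeta_i$. The choice $\lambda=1/2$ now gives $\mathbb E_ie^{-\zeta_i/2}\le e^{-3a/16}$. The same probability is then at most $e^{am/8-3am/16}=e^{-am/16}$. ∎

**Proof of Theorem 2.2.** *Removing the constraint.* Let $\tilde f(x,z)=f(x,z)+2G\operatorname{dist}_X(x)$, with expectation $\tilde F$ and sample average $\tilde F_n$. These functions are convex and $3G$-Lipschitz. Since $F$ is $G$-Lipschitz and $\sigma\le G$, every $x\in\mathbb R^d$ satisfies

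$$\tilde F(x)-F^*\ge F(\pi_X(x))-F^*+G\operatorname{dist}_X(x)\ge\sigma\|x-x^*\|.\tag{7}$$

Also $\tilde F_n=F_n$ on $X$, so $\partial\tilde F_n(x^*)\subseteq D_n$.

*Centering.* By (7) and (F2), there is $g(z)\in\partial\tilde f(x^*,z)$ with $\mathbb Eg(z)=0$. Put

$$b_i=\frac{g(z_i)}{6G},\qquad K_i=\frac{\partial\tilde f(x^*,z_i)-g(z_i)}{6G},\qquad a=\frac1{6\kappa}.$$

Then $\|b_i\|\le1/2$ and $0\in K_i\subseteq\mathbb B$. The support function of a subdifferential is the directional derivative. Dominated convergence and (7) therefore give

$$\mathbb Eh_{K_i}(u)=\frac{\tilde F'(x^*;u)}{6G}\ge a\|u\|.$$

*Splitting.* Let $m=\lfloor n/2\rfloor\ge n/3$, $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,n\}$, so that $m\le|J|\le2m$. Write $b_I,b_J,K_I,K_J$ for the sums over these index sets. Then

$$b_I+b_J+K_I+K_J\subseteq\frac n{6G}D_n .\tag{8}$$

Let $\mathcal A$ be the event that both $\|b_I\|$ and $\|b_J\|$ are at most $am/16$. By (F3), $\mathbb P(\mathcal A^c)\le4e^{-a^2m/256}$.

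Fix $w$ with $\|w\|\le\sigma/50$ and set $w'=nw/(6G)$. Then $\|w'\|\le3am/50\le am/16$. Define

$$v_I=w'-b_J,\qquad v_J=-b_I,\qquad\tau=a^{-1}e^{-a^2m/8}.$$

Condition on the samples in $J$. The vector $v_I$ is then fixed, and the sets $K_i$, $i\in I$, remain i.i.d. with their original law. If $\|b_J\|\le am/16$, then $\|v_I\|\le am/8$ and Lemma 2.1 applies. Hence

$$\mathbb P\big(\|b_J\|\le am/16,\ \operatorname{dist}_{K_I}(v_I)>\tau\big)\le e^{-am/16}.$$

Next condition on the samples in $I$, and apply the lemma to the first $m$ sets indexed by $J$. Their sum is contained in $K_J$, because every set contains $0$. Hence

$$\mathbb P\big(\|b_I\|\le am/16,\ \operatorname{dist}_{K_J}(v_J)>\tau\big)\le e^{-am/16}.$$

On $\mathcal A$, outside these two events, the vector $w'=b_I+b_J+v_I+v_J$ is within $2\tau$ of the left side of (8). Consequently

$$\operatorname{dist}_{D_n}(w)\le\frac{12G\tau}n=\frac{72\kappa^2}n\,\sigma e^{-a^2m/8}\le\sigma e^{-a^2m/8}.$$

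Finally, $a^2m\ge n/(108\kappa^2)$ and $am\ge n/(18\kappa)$. Since $108\cdot256<1/c_0$, all the stated bounds follow. ∎

**Proof of Theorem 3.1.** Partition the coordinates into $q=\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. On the unit sphere of each block, choose a $1/2$-net with at most $5^k$ points. Let $\mathcal N$ be the union of these nets.

Every unit vector $u$ has a block of norm at least $q^{-1/2}$. Two unit vectors at distance at most $1/2$ have inner product at least $7/8$. Therefore

$$\max_{v\in\mathcal N}\langle v,u\rangle\ge\frac7{8\sqrt q}\ge\frac12\sqrt{\frac kd}.\tag{9}$$

Apply Theorem 2.2 to the vectors $w_0+\sigma v/100$, $v\in\mathcal N$, whose norms are at most $\sigma/50$. All of them are within $\sigma e^{-c_0n/\kappa^2}$ of $D_n$, except with probability at most

$$4e^{-c_0n/\kappa^2}+\frac{4d}k\,5^ke^{-c_0n/\kappa}.\tag{10}$$

If the constant in (2) is large enough, then $n\ge72\kappa^2$, the quantity (10) is at most $\delta$, and $e^{-c_0n/\kappa^2}\le\frac1{400}\sqrt{k/d}$. Outside the exceptional event, (9) gives, for all unit vectors $u$ simultaneously,

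$$h_{D_n}(u)\ge\langle w_0,u\rangle+\frac\sigma{200}\sqrt{\frac kd}-\sigma e^{-c_0n/\kappa^2}\ge\langle w_0,u\rangle+\frac\sigma{400}\sqrt{\frac kd}.$$

Since $D_n$ is closed and convex, this is the claimed inclusion. Inequality (3) follows from $F_n(x)-F_n(x^*)\ge h_{D_n}(x-x^*)$ for $x\in X$. ∎

**Proof of Corollary 3.2.** For (i), use (3) with $k=\min\{d,\lceil\kappa\rceil\}$. Then $\kappa k\le2\kappa^2$ and $d/k\le\max\{1,d/\kappa\}$, so (2) holds after adjusting $C$.

For (ii), repeat the proof of Theorem 2.2 with the same definitions. The function $F$ is still $G$-Lipschitz, so (7) holds. The loss $\tilde f(\cdot,z)$ is $(G(z)+2G)$-Lipschitz, which gives $\mathbb Er_i^2\le1$ and $\mathbb E\|b_i\|^2\le1/4$. Chebyshev's inequality replaces (F3):

$$\mathbb P(\mathcal A^c)\le\frac{256}{a^2m}\le\frac{\kappa^2}{c_0n}.$$

By the first tail bound of Lemma 2.1, the exceptional probability for each fixed $w$ becomes $2e^{-c_0n/\kappa^2}$.

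Now follow the proof of Theorem 3.1 with $k=1$ and $w_0=0$. The quantity (10) is replaced by $\kappa^2/(c_0n)+20d\,e^{-c_0n/\kappa^2}$. For the stated sample size this is at most $\delta$, and $e^{-c_0n/\kappa^2}\le1/(400\sqrt d)$. Hence (3) holds. ∎

**Proof of Theorem 4.1.** Let $\varphi=F_n+\iota_X$ and $w_0=(x^0-x^*)/\mu$. This vector is deterministic, and $\|w_0\|\le\sigma/100$. For every $s\in D_n$, (F1) gives

$$\|\hat x-x^*\|=\|\operatorname{prox}^\varphi_\mu(x^*+\mu w_0)-\operatorname{prox}^\varphi_\mu(x^*+\mu s)\|\le\mu\|w_0-s\|.$$

Thus $\|\hat x-x^*\|\le\mu\operatorname{dist}_{D_n}(w_0)$, and (i) follows from Theorem 2.2. For (ii), Theorem 3.1 with $k=\min\{d,\lceil\kappa\rceil\}$ shows that $w_0\in D_n$ with probability at least $1-\delta$. ∎

## Appendix B. Lower bounds

**Proof of Proposition 3.3.** Let $\mathcal S$ be the family of $n$-element subsets of $\{1,\dots,2n\}$, so $|\mathcal S|\le4^n$. Apply (F4) to the unit $\ell_1$ ball of $\mathbb R^{\mathcal S}$, for which the Gaussian supremum is $\mathcal O(\sqrt n)$. After division by $\sqrt d$, we obtain a linear map $\Phi:\mathbb R^{\mathcal S}\to\mathbb R^d$ with

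$$\big|\|\Phi v\|-\|v\|\big|\le\tau\|v\|_1\quad\forall v,\qquad\tau=C\sqrt{n/d}.\tag{11}$$

Let $Q_i$ be the coordinate projection onto the sets $S$ that do not contain $i$. Each $S$ omits exactly $n$ indices, so $\sum_{i=1}^{2n}Q_i=nI$. Draw $i$ uniformly from $\{1,\dots,2n\}$ and define

$$f(x,i)=\inf\{\|x-\Phi v\|+\tau\|v\|_1:\ Q_iv=0\}.$$

This loss is convex, nonnegative and $1$-Lipschitz, and it vanishes at $x^*=0$.

*Sharpness.* Fix $x$ and any vectors $v_i$ with $Q_iv_i=0$. Put $t_i=\|x-\Phi v_i\|+\tau\|v_i\|_1$, and let $\bar t$ be the average of the $t_i$. By (11), $\|v_j-v_i\|\le t_i+t_j$. The identity $nv_j=\sum_iQ_i(v_j-v_i)$ then gives $\|v_j\|\le2\bar t+2t_j$. Using (11) again,

$$\|x\|\le t_j+\|v_j\|\le3t_j+2\bar t .$$

Averaging over $j$ gives $\|x\|\le5\bar t$. Taking the infimum over the $v_i$ yields $F(x)\ge\|x\|/5$.

*A nearly flat empirical direction.* The sampled indices lie in some $S\in\mathcal S$. Take $x=\Phi e_S$. Then $F_n(x)\le\tau$ and $\|x\|\ge1-\tau$, so $F_n(x)/\|x\|\le2\tau$ when $\tau\le1/2$. When $\tau>1/2$, the bound $2\tau$ holds at every nonzero point because $F_n$ is $1$-Lipschitz. ∎

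**Proof of Theorem 5.1.** By rescaling, we may take $G=1$ and $R=\sqrt d$. Set

$$p=\frac2{\kappa^2}\le\frac12,\qquad\theta=(1-p)^n\ge e^{-4n/\kappa^2},\qquad\alpha=\frac{\theta^2}{64}.$$

The assumptions (5) imply

$$p\alpha^2d=\frac{\theta^4d}{2048\kappa^2}\ge1,\qquad\theta d\ge8192,\qquad2\epsilon\le\sqrt{\alpha d}.\tag{12}$$

*The code.* We use the Gilbert–Varshamov argument [14]. Let $\ell=\lceil\theta d/4\rceil$, so that $\ell<\theta d/2$. The binary entropy satisfies $H_2(\alpha)\le2\sqrt\alpha=\theta/4$. Hence fewer than $2^{\ell}$ nonzero binary words of length $d$ have weight at most $\alpha d$.

A uniformly random $\ell\times d$ matrix over $\mathbb F_2$ annihilates each of these words with probability $2^{-\ell}$, so some matrix annihilates none. Its kernel $\mathcal C\subseteq\{0,1\}^d$ has codimension at most $\ell$. Distinct elements of $\mathcal C$ differ in more than $\alpha d$ coordinates.

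*The instances.* Let $X=\operatorname{conv}\mathcal C\subseteq R\,\mathbb B$ and $x^0=0$. There is one instance for each $x^*\in\mathcal C$. To draw a sample, include each coordinate in a set $B$ independently with probability $p$, and put

$$z=(B,x^*_B),\qquad f(x,z)=\|x_B-x^*_B\|.$$

This loss is convex and $1$-Lipschitz, and it is determined by $z$.

*Sharpness.* Let $x=\sum_{y\in\mathcal C}\lambda_yy\in X$ and $u=x-x^*\ne0$. For each $j$, the numbers $y_j-x^*_j$, $y\in\mathcal C$, are either all nonnegative or all nonpositive. Therefore $|u_j|=\sum_y\lambda_y|y_j-x_j^*|$.

With $t=\sum_{y\ne x^*}\lambda_y$, it follows that $\|u\|_\infty\le t$ and $\|u\|_1\ge\alpha dt$. By (12),

$$\|u\|^2\ge\frac{\|u\|_1^2}d\ge\alpha^2d\,\|u\|_\infty^2\ge\frac{\|u\|^2_\infty}p .$$

The variable $Y=\|u_B\|^2$ thus satisfies $\mathbb EY=p\|u\|^2$ and

$$\operatorname{Var}Y\le p\|u\|_\infty^2\|u\|^2\le(\mathbb EY)^2 .$$

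Hölder's inequality gives $\mathbb EY\le(\mathbb E\sqrt Y)^{2/3}(\mathbb EY^2)^{1/3}$. Consequently

$$F(x)=\mathbb E\sqrt Y\ge\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\ge\sqrt{\frac p2}\,\|u\|=\frac{\|x-x^*\|}\kappa .$$

Since $F(x^*)=0$, every instance satisfies SM.

*Indistinguishability.* Draw $x^*$ uniformly from $\mathcal C$, and let $U$ be the set of coordinates missed by all $n$ samples. Its size is binomial with mean $\theta d$. By Chebyshev's inequality and (12),

$$\mathbb P(|U|<\theta d/2)\le\frac4{\theta d}\le\frac1{2048}.$$

If $|U|\ge\theta d/2>\ell$, the codewords supported on $U$ form a nonzero subspace. Given the data, $x^*$ is uniform on a coset of this subspace. The coset has at least two points, and their pairwise distances exceed $\sqrt{\alpha d}\ge2\epsilon$. Any output is therefore within $\epsilon$ of $x^*$ with conditional probability at most $1/2$.

The failure probability, averaged over $x^*$, is at least $\frac12(1-\frac1{2048})>\frac13$. It exceeds $1/3$ for at least one instance. ∎

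**Proof of Corollary 5.2.** The upper bound follows from the two parts of Theorem 4.1 with $\mu=100R/\sigma$. The assertion about ERM follows from Corollary 3.2(i).

*The confidence term.* Take $G=1$, $\sigma=1/\kappa\le1/2$, $X=\mathbb R^d$, $x^0=0$ and $f(x,z)=\|x-z\|$. For $x^*\in\{Re_1,-Re_1\}$, let $z=x^*$ with probability $(1+\sigma)/2$, and let $z=-x^*$ otherwise. The triangle inequality gives SM.

The two distributions have Kullback–Leibler divergence $\sigma\log\frac{1+\sigma}{1-\sigma}\le4\sigma^2$. An estimate within $R/2$ of $x^*$ distinguishes them. By the Bretagnolle–Huber inequality [12], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}\le4n\sigma^2$ is the divergence between the laws of the sample. Hence $\delta\ge\frac14e^{-4N^*/\kappa^2}$. Since $\delta\le1/8$, this gives

$$N^*\ge\frac{\kappa^2}{12}\log\frac1\delta .\tag{13}$$

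*The dimension and accuracy term.* Let $L=\min\{\log(2+d/\kappa^2),\log(R/\epsilon)\}$. If $L<20$, then (13) already implies the claimed lower bound, because $\log(1/\delta)\ge2$.

If $L\ge20$, then both $\log\frac d{2048\kappa^2}$ and $\log\frac R{16\epsilon}$ are at least $L/2$. Thus (5) holds for every $n\le\kappa^2L/32$, and Theorem 5.1 gives $N^*>\kappa^2L/32$. Averaging this inequality with (13) proves the lower bound.

Finally, $d\ge\kappa^3$ implies $d/\kappa^2\ge d^{1/3}$. Both dimension-dependent logarithms then have order $\log d$, and the two bounds agree up to an absolute constant. ∎
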